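# Bounded Regret for Assortment Optimization under Unknown MultiNomial Logit Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the online assortment problem of Cheung and Simchi-Levi, in which a seller with limited resources serves $T$ customers whose MultiNomial Logit (MNL) choice model is unknown. Their regret bounds are $\tilde O(T^{2/3})$ and $\tilde O(\sqrt T)$, and the best later bounds also grow as $\sqrt T$. For a seller who may offer any assortment, we give an efficient policy whose expected revenue is within a *constant* of that of the best policy that knows the model. This holds for every model, without non-degeneracy or uniqueness conditions, and the constant depends on neither the horizon nor the inventories. We also show that bounded regret is impossible in general under any nontrivial assortment constraint that is closed under subsets. For arbitrary constraints, a second policy has regret $O(\log T)$ at almost every inventory rate.

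## 1 Introduction

An online retailer decides which products each visitor sees. Every sale draws on stock that cannot be replaced during the season, and the visitors' preferences must be inferred from what they buy. It is natural to ask how much revenue the retailer loses by not knowing these preferences in advance.

Cheung and Simchi-Levi [2017] posed this question for the MNL model. Suppose there are $N$ products, assortments have size at most $B$, and utility parameters lie in $[1/R,R]$. Their main theorem gives an efficient policy with regret $\tilde O((TRB)^{2/3}N^{1/3})$. They also give a UCB policy with regret $\tilde O(R^3B^{5/2}N\sqrt T)$.

We show that, when assortments are unrestricted, the cost of learning does not grow with $T$. Two difficulties arise. First, a product reveals nothing unless it is offered, and we can afford only boundedly many wasteful offers. Second, two sales plans can tie in the fluid relaxation while their actual revenues differ by order $\sqrt T$, and data cannot distinguish a tie from a near tie. Our policy, PESSIMIST, explores only within its current plan. It also deliberately *underestimates* the utility parameters, which resolves exact ties in the correct direction.

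## 2 Literature Review and Our Contributions

**Online assortment optimization.** Without resource constraints, Agrawal et al. [2019] obtain regret $\tilde O(\sqrt{NT})$. With resource constraints, Aznag et al. [2021] and Miao et al. [2026] give efficient policies with leading term $\tilde O(\sqrt{NT})$, for bounded utilities and large inventories. These are the best guarantees we know for the problem. The order $\sqrt T$ cannot be improved uniformly over all models, even with unrestricted assortments [Chen et al., 2018]. We improve it to a constant for each fixed model.

**Revenue management with a known model.** Jasin and Kumar [2012] prove bounded regret for re-solving under non-degeneracy. Chen et al. [2024] obtain logarithmic regret under MNL choice with a cardinality constraint, also under non-degeneracy.

The closest work is Li, Wang and Zhang [2026]. They prove bounded regret against the optimal policy for every *known* MNL model with unrestricted assortments, and they allow fractional resource requirements. They discovered that ties can cost order $\sqrt T$, and that ties should be broken in favor of more sales. We use their tie-break, and we remove the need to know the model. Their proof uses a Gaussian-smoothed benchmark, whereas ours uses optimal stopping.

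Rounding a fluid plan at $1/2$, and charging losses one period at a time against a hindsight benchmark, come from Arlotto and Gurvich [2019] and Vera and Banerjee [2021]. Bounded regret with unknown probabilities is known under independent demand [Li, Wang and Zhang, 2024], where every request is observed regardless of the seller's decision.

**Budgeted bandits.** Badanidiyuru et al. [2013] and Agrawal and Devanur [2014] settle the worst case. Flajolet and Jaillet [2015], Sankararaman and Slivkins [2021] and Li, Sun and Ye [2021] prove logarithmic bounds under non-degeneracy conditions. Applied here, their policies treat each assortment as a separate arm. Our secondary result, Theorem 4.3, is an efficient MNL counterpart of such bounds. Our main contribution is Theorem 4.1.

## 3 Problem Definition

We use the model of Cheung and Simchi-Levi. There are products $\mathcal N=\{1,\dots,N\}$ and $K$ resources. Product $i$ earns $r(i)\in[0,1]$ and consumes $a_i\in\{0,1\}^K$. The matrix $A$ has columns $a_i$. Index $0$ denotes no purchase, with $r(0)=0$ and $a_0=0$. The initial inventory is $C_1=Tc\in\mathbb Z_{\ge0}^K$.

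In period $t$ the seller offers $S_t$ from a family $\mathcal S\subseteq2^{\mathcal N}$ containing $\emptyset$. The customer chooses $I_t=i\in S_t\cup\{0\}$ with probability $\varphi(i,S_t|v^*)$, where
$$\varphi(i,S|v)=\frac{v(i)}{1+\sum_{j\in S}v(j)},\qquad v(0)=1 .$$
The inventory $C_{t+1}=C_t-a_{I_t}$ must remain nonnegative. Policies are non-anticipatory, and they know everything except $v^*\in[1/R,R]^N$. We write
$$m_t=T-t+1,\qquad Q=1+NR,\qquad \ell=\log\big(3(N+1)^2(K+1)T^2\big).$$

**Regret Minimization.** Let $r(S|v)$ and $a(S|v)$ be the expected revenue and consumption from offering $S$ once. The fluid value of inventory $b$ over $m$ periods is
$$F(b,m|v)=\max\Big\{\sum_{S\in\mathcal S}y(S)r(S|v):\ \sum_Sy(S)a(S|v)\le b,\ \sum_Sy(S)=m,\ y\ge0\Big\}.$$
Throughout, an omitted argument $v$ means $v^*$. The regret is
$$\mathrm{Reg}=F(Tc,T)-\sum_{t=1}^Tr(I_t).$$

Let $V^*$ be the largest expected revenue of a policy that knows $v^*$. Then $\mathrm{Reg}^*=F(Tc,T)-V^*$ is the smallest expected regret that any policy can have. It can be of order $\sqrt T$. For example, with one product, one resource, $r(1)=v^*(1)=a_1=1$ and $c=1/2$, it equals $\mathbb E(T/2-\mathrm{Bin}(T,1/2))^+$. The cost of learning is therefore $\mathbb E[\mathrm{Reg}]-\mathrm{Reg}^*$.

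A *model* is a tuple $(\mathcal S,r,A,R,v^*)$. The symbol $\kappa$ denotes a finite constant that depends only on the model and may change from line to line. It never depends on $T$ or $c$.

## 4 Online policy PESSIMIST

**Theorem 4.1.** *Under Assumption 4.2, PESSIMIST always respects the resource constraints. For every model, horizon and initial inventory, the following hold.*

*(a)* $\ \mathbb E[\mathrm{Reg}]\le\mathrm{Reg}^*+\kappa$.

*(b) There is a finite union of hyperplanes $\mathcal H\subset\mathbb R^K$, depending only on the model, such that for $c\notin\mathcal H$,*
$$\mathbb E[\mathrm{Reg}]\le\frac{\kappa}{\min\{1,\mathrm{dist}(c,\mathcal H)\}} .$$

*(c)* $\ \mathbb E[\mathrm{Reg}]=O(R^{3/2}N^2\ell^2\sqrt T)$, *with an absolute implied constant.*

Part (a) says that the policy is optimal up to an additive constant on every instance. The example in §3 shows that the exceptional set in (b) is needed. Part (c) protects against models for which $\kappa$ is large. For $B=N$ it improves, in expectation, on the UCB bound of Cheung and Simchi-Levi, and it requires no lower bound on the inventories. Its dependence on $N$ is worse than that of the best worst-case policies in §2.

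**Assumption 4.2.** For all $\lambda\in\mathbb R^K_{\ge0}$ and $\mu\ge0$, the family $\mathcal S$ contains every $S$ with
$$\{i:r(i)>\lambda^\top a_i+\mu\}\subseteq S\subseteq\{i:r(i)\ge\lambda^\top a_i+\mu\}.$$

The assumption holds for $\mathcal S=2^{\mathcal N}$, and for nested fare classes with distinct fares on a single resource. It does not involve $v^*$ or $c$. Appendix A shows that it cannot be dropped.

The policy plans with the sales-based linear program of Gallego et al. [2015]:
$$\mathrm{SLP}(b,m|v):\quad\max\ r^\top x\quad\text{s.t.}\quad Ax\le b,\quad z+\sum_{i\in\mathcal N}x(i)=m,\quad0\le x(i)\le v(i)z\ \ \forall i .$$
Here $x$ represents sales and $z$ represents no-purchases. Every feasible point has $m/Q\le z\le m$. When $\mathcal S=2^{\mathcal N}$, the optimal value is $F(b,m|v)$. Indeed, solutions of the two programs correspond through $\alpha_S=y(S)\varphi(0,S|v)$, $z=\sum_S\alpha_S$ and $x(i)=v(i)\sum_{S\ni i}\alpha_S$.

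For $i\in\mathcal N$, let $n_t(i)$ be one plus the number of periods before $t$ in which $i$ was offered and nothing was bought. Let $\hat v_t(i)$ be the number of sales of $i$ before $t$, divided by $n_t(i)$. This is essentially the estimator of Agrawal et al. [2019], used without epochs as in Saha and Gaillard [2024]. Set $n_t(0)=m_t$, and define the decreasing function
$$w(n)=\sqrt{R/n}\,(2+\log n),\qquad n\ge1 .$$

> **Algorithm 1: PESSIMIST.** In each period $t$:
> 1. For $i\in\mathcal N$, let $v_t(i)$ be the projection of $\hat v_t(i)/(1+w(n_t(i)))$ onto $[1/R,R]$.
> 2. Among the optimal solutions of $\mathrm{SLP}(C_t,m_t|v_t)$, choose $(x_t,z_t)$ with the smallest $z$.
> 3. Set $f_t(i)=x_t(i)/(v_t(i)z_t)$ for $i\in\mathcal N$, and $f_t(0)=1$.
> 4. Choose $j_t\in\mathcal N\cup\{0\}$ maximizing $f_t(j)\,w(n_t(j))$.
> 5. Offer $S_t=\{i\in\mathcal N:\ f_t(i)\ge1/2\ \text{ or }\ i=j_t\}$.

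The policy thus rounds its plan and adds at most one product, the one that contributes most to the plan's uncertainty. Write $\phi_t=f_t(j_t)$ and $\omega_t=w(n_t(j_t))$. Steps 4 and 5 give
$$f_t(i)w(n_t(i))\le\phi_t\omega_t\ \ \forall i,\qquad\sqrt{m_t}\,(2+\log m_t)\le m_tw(m_t)\le Qz_t\phi_t\omega_t,\tag{1}$$
$$f_t(i)\ge\phi_t/2>0\ \ (i\in S_t),\qquad f_t(i)<1/2\ \ (i\in\mathcal N\setminus S_t).\tag{2}$$
Every offered product has $x_t(i)>0$. Each resource it needs therefore has positive integer inventory, so the resource constraints hold.

**Computational Efficiency of PESSIMIST.** Each period requires two linear programs with $N+1$ variables and $O(N+K)$ constraints.

**An $O(\log T)$ regret policy.** Without Assumption 4.2 we have the following result, proved in Appendix D.

**Theorem 4.3.** *For any family $\mathcal S\ni\emptyset$, there is a UCB policy that respects the resource constraints and has the following property. Every model has a finite union of hyperplanes $\mathcal H'$ such that*
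$$\mathbb E[\mathrm{Reg}]\le\frac{\kappa\log(T+1)}{\min\{1,\mathrm{dist}(c,\mathcal H')\}^2}\qquad\text{for }c\notin\mathcal H'.$$
*The policy takes polynomial time per period whenever linear functions can be maximized over $\mathcal S$ in polynomial time.*

## 5 Overview of the Proof for Theorem 4.1

We derive part (a) from five lemmas, which are proved in Appendix B. Parts (b) and (c) are proved in Appendix C. The first lemma concerns estimation.

**Lemma 5.1.** *For any policy, $i\in\mathcal N$, $n\ge1$ and $\epsilon\in(0,1]$,*
$$\mathbb P\big[\exists t:\ n_t(i)=n,\ |\hat v_t(i)/v^*(i)-1|>\epsilon\big]\le3e^{-n\epsilon^2/(16R)}.$$

**Bid prices.** For $\pi=(\lambda,\mu)$ in the box $[0,2]^K\times[-2,2]$, define the margin $u_\pi(i)=r(i)-\lambda^\top a_i-\mu$. All margins, and $\mu$ itself, are at most $U=2K+3$ in absolute value. The hyperplanes $u_\pi(i)=0$, $i\in\mathcal N$, cut the box into polytopes. Let $\Pi$ be the finite set of their vertices. This set does not depend on $v$.

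For a state $(b,m)$, each $\pi$ defines a line in $z$:
$$L_\pi(z|v)=\lambda^\top b+\mu m+z\,d_\pi(v),\qquad d_\pi(v)=\sum_{i\in\mathcal N}v(i)u_\pi(i)^+-\mu .$$
We call $\pi$ *compatible* with $S$ if $u_\pi(i)\ge0$ on $S$ and $u_\pi(i)\le0$ on $\mathcal N\setminus S$.

**Lemma 5.2.** *Let $b\ge0$ and $m>0$. Let $(x,z)$ be an optimal solution of $\mathrm{SLP}(b,m|v)$ with the smallest $z$, and put $f(i)=x(i)/(v(i)z)$. There are $\pi^+,\pi^-\in\Pi$ with*
$$L_{\pi^+}(z|v)=L_{\pi^-}(z|v)=r^\top x,\qquad d_{\pi^+}(v)>0\ge d_{\pi^-}(v).$$
*Each of them satisfies $\lambda^\top(b-Ax)=0$. Moreover, $f(i)=1$ wherever its margin is positive, and $f(i)=0$ wherever its margin is negative.*

By (2), $S_t$ is compatible with the vector $\pi^-$ of the period-$t$ plan. This vector has $\mu\ge0$ because its slope is nonpositive, so $S_t\in\mathcal S$ by Assumption 4.2. Enlarging $\mathcal S$ leaves the policy unchanged and can only increase $V^*$ and $F$. We therefore take $\mathcal S=2^{\mathcal N}$ for the rest of the proof.

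**A stopped benchmark.** Let $P_0,\dots,P_N$ be independent Poisson clocks with rates $v^*(0),\dots,v^*(N)$. By the classical race representation of MNL choice, a customer offered $S$ chooses the next clock in $S\cup\{0\}$ to ring. Rings of the other clocks are ignored. Define
$$Y_\pi(s)=\lambda^\top b+\mu\,(m-P_0(s))+\sum_{i\in\mathcal N}u_\pi(i)^+P_i(s),$$
whose mean is $L_\pi(s)$. Split $\Pi$ into $\Pi_+=\{\pi:d_\pi>0\}$ and $\Pi_-=\{\pi:d_\pi\le0\}$, and set
$$H_\pm(s)=\min_{\pi\in\Pi_\pm}Y_\pi(s),\qquad H=\min\{H_+,H_-\},$$
$$\sigma=\inf\{s\ge0:H_-(s)\le H_+(s)\},\qquad W(b,m)=\mathbb E\,H(\sigma).$$
A seller who finishes at clock time $s$ earns at most $H(s)$. Before $\sigma$ the smallest bound drifts upward, and at $\sigma$ it ceases to do so. The next lemma shows that $\sigma$ is a nearly optimal time to finish.

**Lemma 5.3.** *We have $W(b,0)=0$ and $V^*\le W(C_1,T)+\kappa$. If $m\ge1$, $i\in\mathcal N\cup\{0\}$ and $a_i\le b$, then $W(b,m)\le W(b-a_i,m-1)+\kappa$.*

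**Safe offers.** Define
$$\Delta=\min_{\pi\in\Pi_+}d_\pi,\qquad D=\max_{\pi\in\Pi}|d_\pi|\ge2,\qquad\Lambda=6+12D/\Delta .$$
We call $S$ *safe* at $(b,m)$ if there are numbers $g,h,z$, with $h\ge\sqrt m(2+\log m)$ and $\Lambda h\le z\le m$, such that:

- (S1) $L_\pi(z)\ge g-h$ for all $\pi\in\Pi$;
- (S2) $L_\pi(z)\le g+h$ for some $\pi\in\Pi_+$, and also for some $\pi\in\Pi_-$;
- (S3) $L_\pi(z)\ge g+\Lambda h$ for all $\pi\in\Pi$ incompatible with $S$.

For an assortment $S$ whose products are in stock, let $I\sim\varphi(\cdot,S)$ and define
$$\mathrm{loss}(S,b,m)=W(b,m)-\mathbb E\big[r(I)+W(b-a_I,m-1)\big].$$
Lemma 5.3 bounds this by $\kappa$. Safe offers lose much less, and nearly all of the policy's offers are safe.

**Lemma 5.4.** *If $S$ is safe at $(b,m)$, then $\mathrm{loss}(S,b,m)\le\kappa/m^2$.*

**Lemma 5.5.** *Under PESSIMIST, the expected number of periods in which $S_t$ is not safe at $(C_t,m_t)$ is at most $\kappa$.*

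**Proving part (a).** Telescoping $W$ along the sales process gives
$$V^*-\mathbb E\sum_tr(I_t)\le\kappa+\mathbb E\sum_t\mathrm{loss}(S_t,C_t,m_t)\le\kappa+\sum_{m\ge1}\frac\kappa{m^2}+\kappa\,\mathbb E\,\#\{t:S_t\text{ not safe}\}.$$
The right side is bounded by a constant depending only on the model. ∎

## 6 Conclusion and Future Directions

With unrestricted assortments, ignorance of an MNL model costs a bounded amount of revenue, whatever the horizon and inventories. Two questions remain. Our constant depends on gaps such as $\Delta$, and we have not determined its best possible size. Under a cardinality constraint, we have not determined the cost of learning on the exceptional hyperplanes of Theorem 4.3.

## Appendix A. A Discussion on Assumption 4.2

Among families that are closed under subsets and contain all singletons, only $2^{\mathcal N}$ permits bounded regret for every model. The following proposition also shows that the order $\log T$ in Theorem 4.3 cannot be improved in general.

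**Proposition A.1.** *Let $\mathcal S\ne2^{\mathcal N}$ be such a family, and let $R>1$. There are $r$, $A$ and two parameters $v,v'$, both with $\mathrm{Reg}^*=0$, for which every policy has $\max\{\mathbb E_v\mathrm{Reg},\mathbb E_{v'}\mathrm{Reg}\}=\Omega(\log T)$.*

*Proof.* Choose a minimal $S^\circ\notin\mathcal S$, so that $|S^\circ|\ge2$, and fix $j\in S^\circ$. Let $A=0$, and let $r$ be the indicator of $S^\circ$. Set $v(j)=1/R$ and $v'(j)=R$, with all other parameters equal to $1$.

An allowed assortment containing $j$ must omit another member of $S^\circ$. Hence, for some $\gamma>0$, offering $j$ loses at least $\gamma$ per period under $v$, and withholding $j$ loses at least $\gamma$ under $v'$.

Let $T_j$ count the offers of $j$, and let $\rho,\rho'$ be the two expected regrets. Only offers of $j$ distinguish the parameters, so the divergence between the two laws of the history is at most $\kappa\,\mathbb E_vT_j\le\kappa\rho/\gamma$. The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ [Lattimore and Szepesvári, 2020, Theorem 14.2]. With $E=\{T_j>T/2\}$, it gives
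$$\rho+\rho'\ge\tfrac14\gamma T\,e^{-\kappa\rho/\gamma},$$
which implies the claim. ∎

## Appendix B. Proofs for the Lemmas in Section 5

### B.1 Proof of Lemma 5.1

Write $v=v^*(i)$. Consider the periods with $i\in S_t$ and $I_t\in\{0,i\}$. Given the past, each such outcome equals $i$ with probability $v/(1+v)$, whatever the assortment. These outcomes therefore form an i.i.d. sequence, which we extend beyond the horizon.

Let $\Gamma_n$ count the sales before the $n$th zero of this sequence. It is a sum of $n$ independent geometric variables of mean $v$. Whenever $n_t(i)=n$, we have $\Gamma_{n-1}\le n\hat v_t(i)\le\Gamma_n$.

For $|\theta|\le1/(4(1+v))$, the bound $-\log(1-y)\le y+y^2$ for $|y|\le1/2$ gives
$$\log\mathbb Ee^{\theta\Gamma_1}=-\log\big(1-v(e^\theta-1)\big)\le v\theta+2v(1+v)\theta^2 .$$
Put $q=\exp(-nv\epsilon^2/(8(1+v)))$. Chernoff's method with $\theta=\pm\epsilon/(4(1+v))$ yields
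$$\mathbb P[\Gamma_n>(1+\epsilon)nv]\le q,\qquad\mathbb P[\Gamma_{n-1}<(1-\epsilon)nv]\le e^{1/4}q .$$
The lemma follows because $v/(1+v)\ge1/(2R)$. ∎

### B.2 Proof of Lemma 5.2

For $z'\ge0$ and $0\le x'\le vz'$, define
$$J(x',z')=r^\top x'-2\|(Ax'-b)^+\|_1-2\Big|m-z'-\sum_ix'(i)\Big| .$$
Any such point can be made feasible for SLP in two steps. First reduce sales until $Ax'\le b$, which loses revenue at most $\|(Ax'-b)^+\|_1$. Then restore the time constraint. If the total is below $m$, increase $z'$ at no cost. If it exceeds $m$, scale the point down, which loses at most the excess.

Thus $J$ is strictly below the optimal value at every infeasible point. Its maximizers are exactly the optimal solutions of SLP.

Now $J(x',z')$ is the minimum over the box of $\lambda^\top b+\mu(m-z')+\sum_iu_\pi(i)x'(i)$. By the minimax theorem,
$$G(z'):=\max_{0\le x'\le vz'}J(x',z')=\min_{\pi\in\Pi}L_\pi(z'|v).$$
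We may restrict the minimum to $\Pi$ because $L_\pi$ is affine in $\pi$ on each polytope. The function $G$ is concave and piecewise linear, and $z>0$ is its smallest maximizer. Its left slope at $z$ is therefore positive and its right slope is nonpositive. The corresponding lines give $\pi^+$ and $\pi^-$.

Finally, substitute $r(i)=u_\pi(i)+\lambda^\top a_i+\mu$ and $m-z=\sum_ix(i)$. For every $\pi$ in the box and every $v'$, this gives
$$\begin{aligned}L_\pi(z|v')-r^\top x={}&\lambda^\top(b-Ax)+z\sum_iv'(i)\big[u_\pi(i)^+(1-f(i))+u_\pi(i)^-f(i)\big]\\&+z\sum_iu_\pi(i)f(i)\big(v'(i)-v(i)\big),\end{aligned}\tag{3}$$
where $u^-=\max\{-u,0\}$. Take $v'=v$ and $\pi=\pi^\pm$. The left side and the last term vanish. All remaining summands are nonnegative, so each of them is zero. ∎

### B.3 Proof of Lemma 5.3

**Basic bounds.** The corner $(0,2)$ lies in $\Pi_-$, and $(0,-2)$ lies in $\Pi_+$. We always have $Y_\pi\ge\mu(m-P_0)$, and $Y_{(0,2)}=2(m-P_0)$. So when $P_0$ reaches $m$, we have $H_-=0\le H_+$. It follows that
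$$\mathbb E\sigma\le m,\qquad|H(\sigma)|\le2m,\qquad W(b,0)=0.\tag{4}$$
If $m\ge1$, then $H_+(0)\le-2m<0\le H_-(0)$, so $\sigma>0$. Just before $\sigma$ we have $H_+<H_-$, and all jumps have size at most $U$. Hence
$$H(\sigma)=H_-(\sigma)\ge H_+(\sigma)-2U\qquad(m\ge1).\tag{5}$$

**Optimal stopping.** Let $\tau$ be a stopping time with finite mean, possibly using independent randomization. We claim that
$$\mathbb EH(\tau)\le W(b,m)+\kappa.\tag{6}$$
Let $\pi\in\Pi_-$ attain $H(\sigma)$. Its drift is nonpositive, so Wald's identity, applied conditionally at time $\sigma$, gives
$$\mathbb E\big[(H(\tau)-H(\sigma))\mathbf 1\{\tau\ge\sigma\}\big]\le\mathbb E\big[Y_\pi(\tau\vee\sigma)-Y_\pi(\sigma)\big]\le0 .$$
On $\{\tau<\sigma\}$, compare instead with the vector attaining $H_+(\sigma)$. By (5),
$$H(\tau)\le H(\sigma)+2U+\sum_{\pi\in\Pi_+}\sup_{s\ge\tau}\big(Y_\pi(\tau)-Y_\pi(s)\big).$$
For $\pi\in\Pi_+$, the process $Y_\pi$ is compound Poisson with bounded jumps and positive drift. Thus $e^{-\beta Y_\pi}$ is a supermartingale for some $\beta>0$ depending only on the model. By the strong Markov property and the maximal inequality, each supremum exceeds $y$ with probability at most $e^{-\beta y}$. Its mean is at most $1/\beta$, which proves (6).

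**Consequences.** Run any feasible policy on the clocks from the state $(C_1,T)$, and let $\tau$ be the clock time at which period $T$ ends. Every ring of clock $0$ ends a period, so $\mathbb E\tau\le T$. The total sales $X$ satisfy
$$X(i)\le P_i(\tau),\qquad AX\le C_1,\qquad\sum_{i\in\mathcal N}X(i)=T-P_0(\tau).$$
Therefore, for every $\pi\in\Pi$,
$$r^\top X=\sum_iu_\pi(i)X(i)+\lambda^\top AX+\mu(T-P_0(\tau))\le Y_\pi(\tau).$$
So $r^\top X\le H(\tau)$, and (6) gives $V^*\le W(C_1,T)+\kappa$.

Finally, replacing $(b,m)$ by $(b-a_i,m-1)$ changes each $Y_\pi$ by at most $2K+2$. Apply (6) at the new state, with $\tau$ equal to the time $\sigma$ of the old state. This proves the last claim. ∎

### B.4 Proof of Lemma 5.4

Let $\theta$ be the time of the first ring in $S\cup\{0\}$, and let $I$ be its label. Restart the benchmark at time $\theta$ from the state $(b-a_I,m-1)$, and add $r(I)$. For $s\ge\theta$, the resulting processes are
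$$\tilde Y_\pi(s)=Y_\pi(s)-u_\pi(I)^-\mathbf 1\{I\ne0\}-\sum_{i\in\mathcal N\setminus S}u_\pi(i)^+P_i(\theta).$$
In particular, $\tilde Y_\pi=Y_\pi$ whenever $\pi$ is compatible with $S$. Define $\tilde H_\pm$, $\tilde H$ and $\tilde\sigma\ge\theta$ from these processes. The strong Markov property gives
$$\mathrm{loss}(S,b,m)=\mathbb E\big[H(\sigma)-\tilde H(\tilde\sigma)\big].$$
By (4), the integrand is at most $4m$.

Put $h_0=\sqrt m(2+\log m)\le h$. Let $\mathcal G$ be the event that
$$\theta\le h_0,\qquad\sum_{i=0}^NP_i(\theta)\le\frac{h_0}U,\qquad\max_{0\le i\le N}\ \sup_{s\le2m}|P_i(s)-v^*(i)s|\le\frac{h_0}{(N+1)U}.$$
The time $\theta$ is exponential with rate at least $1$. The ring count is geometric with success probability at least $1/Q$. By the maximal Bernstein inequality, each supremum exceeds $y$ with probability at most $2\exp(-y^2/(4Rm+2y))$. All three failure probabilities decay faster than any power of $m$, so $\mathbb P[\mathcal G^c]\le\kappa m^{-3}$.

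It remains to show that $H(\sigma)=\tilde H(\tilde\sigma)$ on $\mathcal G$. On this event, every $Y_\pi$ and $\tilde Y_\pi$ stays within $2h$ of $L_\pi$ until time $2m$. Let $s_\pm=z\pm6h/\Delta$. Since $\Lambda h\le z\le m$, we have $\theta\le s_-<s_+\le2m$.

**Both stopping times lie in $[s_-,s_+]$.** For $s<s_-$, conditions (S1) and (S2) give
$$H_+(s)<g+h-6h+2h=g-3h\le H_-(s).$$
At $s_+$ they give
$$H_+(s_+)\ge g-h+6h-2h=g+3h\ge H_-(s_+).$$
The same inequalities hold for $\tilde H_\pm$.

**The two systems agree on $[s_-,s_+]$.** On this interval, each line differs from its value at $z$ by at most $6Dh/\Delta$. In either system, the two processes from (S2) are at most $g+3h+6Dh/\Delta$. By (S3), every incompatible process is at least
$$g+\Lambda h-6Dh/\Delta-2h=g+4h+6Dh/\Delta .$$
Thus only compatible vectors attain $H_\pm$ or $\tilde H_\pm$, and so $H_\pm=\tilde H_\pm$ on the interval. It follows that $\sigma=\tilde\sigma$ and $H(\sigma)=\tilde H(\tilde\sigma)$. ∎

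### B.5 Proof of Lemma 5.5

**Eventual underestimation.** Let $\nu$ be the least positive integer such that $w(\nu)\le1$ and
$$|\hat v_t(i)/v^*(i)-1|\le w(n_t(i))\quad\text{for all $t$ and $i\in\mathcal N$ with }n_t(i)\ge\nu .$$
Whenever $w(n)\le1$, Lemma 5.1 gives
$$\mathbb P[\nu>n]\le3N\sum_{n'\ge n}e^{-(2+\log n')^2/16}.\tag{7}$$
This decays faster than any power of $n$, uniformly in $T$ and $c$.

If $n_t(i)\ge\nu$, Step 1 gives $(1-2w(n_t(i)))v^*(i)\le v_t(i)\le v^*(i)$. If $n_t(i)<\nu$, then $w(n_t(i))\ge2/\sqrt\nu$. In both cases,
$$|v_t(i)-v^*(i)|\le2R\sqrt\nu\,w(n_t(i)).\tag{8}$$

**A small $\omega_t$ implies safety.** Let $M=2UNR+Q$, and let $u_{\min}$ be the least nonzero $|u_\pi(i)|$ over $\pi\in\Pi$ and $i\in\mathcal N$. Fix $\epsilon_0\in(0,1]$ with
$$M\epsilon_0<\min\Big\{\Delta,\ \frac1\Lambda,\ \frac{u_{\min}}{2R(\Lambda+1)}\Big\}.$$
Suppose $\omega_t\le\epsilon_0/\sqrt\nu$. We verify that $S_t$ is safe, with
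$$z=z_t,\qquad g=r^\top x_t,\qquad h=M\sqrt\nu\,z_t\phi_t\omega_t\le M\epsilon_0z_t\phi_t .$$
The required lower bound on $h$ follows from (1), and $\Lambda h\le z$ follows from the choice of $\epsilon_0$.

Apply (3) with $v=v_t$ and $v'=v^*$. By (1) and (8), the last term has absolute value at most $h$. The other terms are nonnegative, which proves (S1).

If $\pi$ is incompatible with $S_t$, then (2) shows that the middle term is at least $z_t\phi_tu_{\min}/(2R)\ge(\Lambda+1)h$. This proves (S3).

For (S2), take $\pi^\pm$ from Lemma 5.2 applied to $v_t$. The first two terms of (3) vanish for these vectors, so $L_{\pi^\pm}(z_t)\le g+h$. We must also check their slopes under $v^*$.

Any product with a positive margin under $\pi^\pm$ has $f_t(i)=1$. By (1) it satisfies $w(n_t(i))\le\omega_t<w(\nu)$, and hence $v_t(i)\le v^*(i)$. Together with (8), this yields
$$0\le d_{\pi^\pm}(v^*)-d_{\pi^\pm}(v_t)\le M\epsilon_0<\Delta .$$
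The left inequality, which is where pessimism is used, gives $\pi^+\in\Pi_+$. The right inequality gives $d_{\pi^-}(v^*)<\Delta$. Since $\Delta$ is the least positive slope, $\pi^-\in\Pi_-$. This proves (S2).

**Counting the other periods.** Since $w(n)\le4\sqrt R\,n^{-1/4}$, an unsafe period has $n_t(j_t)\le\kappa_0\nu^2$, where $\kappa_0=256R^2/\epsilon_0^4$.

Let $Z_{j,n}$ count the periods with $j_t=j$ and $n_t(j)=n$. Clearly $Z_{0,n}\le1$. For $j\in\mathcal N$, each such period offers $j$, and so increases its counter with conditional probability at least $1/Q$. Hence $\mathbb EZ_{j,n}^2\le2Q^2$. By Cauchy–Schwarz, the expected number of unsafe periods is at most
$$(N+1)\sqrt2\,Q\sum_{n\ge1}\mathbb P[\kappa_0\nu^2\ge n]^{1/2}.$$
By (7), this is at most $\kappa$. ∎

## Appendix C. Proofs of Theorem 4.1(b) and (c)

### C.1 Proof of part (b)

We work at the state $(Tc,T)$. By Lemmas 5.3–5.5, the policy earns at least $W-\kappa$ in expectation. It therefore suffices to compare $W$ with $F$.

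For each pair $p=(\pi^+,\pi^-)\in\Pi_+\times\Pi_-$, choose $\beta\in[0,1)$ with $\beta d_{\pi^+}+(1-\beta)d_{\pi^-}=0$. Define
$$\pi_p=\beta\pi^++(1-\beta)\pi^-,\qquad M_p=\beta Y_{\pi^+}+(1-\beta)Y_{\pi^-}.$$
Then $M_p$ is a martingale with $M_p(0)=T\,\pi_p\cdot(c,1)$. Convexity in $\pi$ gives $M_p\ge Y_{\pi_p}$ and $d_{\pi_p}\le0$.

Let $z>0$ be as in Lemma 5.2 for $v^*$. By (3), $L_\pi(z)\ge F$ throughout the box. Hence
$$M_p(0)=\beta L_{\pi^+}(z)+(1-\beta)L_{\pi^-}(z)\ge F,$$
with equality for the pair supplied by that lemma.

Let $\mathcal H$ consist of the vectors $c$ for which $\pi_p\cdot(c,1)=\pi_{p'}\cdot(c,1)$ for some $\pi_p\ne\pi_{p'}$. For $c\notin\mathcal H$, all pairs with $M_p(0)=F$ share one vector $\pi_p=\pi^*$. Every other pair has $M_p(0)\ge F+\gamma T$, where $\gamma=\min\{1,\mathrm{dist}(c,\mathcal H)\}/\kappa$.

Since $F\le L_{\pi^*}(z)=F+zd_{\pi^*}$, we have $d_{\pi^*}=0$. Thus $\mathbb EY_{\pi^*}(\sigma)=F$. By (5),
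$$H(\sigma)+2U\ge\min_pM_p(\sigma)\ge Y_{\pi^*}(\sigma)-\sum_{p:\,\pi_p\ne\pi^*}\big(Y_{\pi^*}(\sigma)-M_p(\sigma)\big)^+ .$$
Each difference in the sum is a martingale that starts at or below $-\gamma T$. Its jumps have size at most $2U$ and occur at rate at most $Q$. By (4), its increment up to $\sigma$ has second moment at most $4U^2QT$. The inequality $(y-a)^+\le y^2/(4a)$ then bounds the mean of each summand by $U^2Q/\gamma$. Hence $W\ge F-2U-|\Pi|^2U^2Q/\gamma$. ∎

### C.2 Proof of part (c)

Let $\mathcal E$ be the event that
$$|\hat v_t(i)/v^*(i)-1|\le4\sqrt{R\ell/n_t(i)}\quad\text{for all $t$ and $i\in\mathcal N$ with }n_t(i)\ge16R\ell .$$
Lemma 5.1 gives $\mathbb P[\mathcal E^c]\le3NTe^{-\ell}\le1/T$. On $\mathcal E$, Step 1 yields
$$1-\frac{\min\{v_t(i),v^*(i)\}}{\max\{v_t(i),v^*(i)\}}\le3\sqrt\ell\,w(n_t(i))\qquad\forall i\in\mathcal N.\tag{9}$$
For $n_t(i)<16R\ell$ this is trivial, since the right side exceeds $1$. Call period $t$ *accurate* if (9) holds and $\omega_t\le1/(12\sqrt\ell)$. This property is determined by the past.

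**A smoothed potential.** Let
$$\mathcal X(m)=\Big\{x\ge0:\ x(i)\le v^*(i)\Big(m-\sum_jx(j)\Big)\ \forall i\Big\}=m\,\mathcal X(1).$$
This set is convex and closed under decreasing coordinates toward zero. With $\rho_t=\sqrt{m_t}/N$, define
$$\psi_t(x)=r^\top x-N\rho_t\log\Big(1+\sum_ke^{(Ax-C_t)_k/\rho_t}\Big),\qquad\Psi_t=\max_{x\in\mathcal X(m_t)}\psi_t(x).$$
Put $\eta=\|(Ax-C_t)^+\|_\infty$. The penalty lies between $N\eta$ and $N\eta+\ell\sqrt{m_t}$, and it is nondecreasing in $\rho_t$. Replacing each $x(i)$ by $(x(i)-\eta)^+$ restores $Ax\le C_t$ at a cost of at most $N\eta$. Consequently,
$$F(C_t,m_t)-\ell\sqrt{m_t}\le\Psi_t\le F(C_t,m_t).\tag{10}$$
Scaling a maximizer by $1-1/m_t$ shows that $\Psi_t-\Psi_{t+1}\le N+1$ for every $t<T$.

**Accurate periods.** Fix an accurate period with $m_t\ge Q^2$, and omit the subscript $t$ from the plan. Put $\epsilon=3\sqrt\ell\,\phi\omega\le\phi/4$. By (1), the product of $f(i)$ and the left side of (9) is at most $\epsilon$.

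The plan $(x,z)$ remains optimal if we delete its nonbinding constraints $x(i)\le v_t(i)z$. For the binding ones, $f(i)=1$, and so $v_t(i)\ge(1-\epsilon)v^*(i)$. Thus $1-\epsilon$ times a true optimal sales vector is feasible for the relaxed program. It follows that $r^\top x\ge(1-\epsilon)F(C_t,m)$.

Set $\bar x(i)=zf(i)\min\{v_t(i),v^*(i)\}$. Then $\bar x\in\mathcal X(m)$, $A\bar x\le C_t$ and $0\le x(i)-\bar x(i)\le Rz\epsilon$. Using $F\le m\le Qz$, (1) and (10), we obtain
$$\psi_t(\bar x)\ge\Psi_t-2Qz\epsilon-\ell\sqrt m\ge\Psi_t-7\ell Qz\phi\omega .$$

Let $p_t=\varphi(0,S_t)$, let $q\in\mathbb R^N$ be the vector of purchase probabilities under $S_t$, and put $\zeta=z\phi/4$ and $y=\zeta/p_t$. By (1), $y\ge\sqrt m/(4Q\omega)\ge1$.

By (2), we have $\zeta v^*(i)\le\bar x(i)\le zv^*(i)$ on $S_t$, and $\bar x(i)\le zv^*(i)/2$ elsewhere. Hence $0\le\bar x-yq\le(z-\zeta)v^*$. We also have $m-y-\sum_i(\bar x-yq)(i)\ge z-\zeta$. Therefore $\bar x-yq\in\mathcal X(m-y)$.

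Let $x^\circ$ maximize $\psi_t$, and put $x'=(1-1/y)x^\circ+\bar x/y$. Then $x'-q\in\mathcal X(m-1)$. By concavity, $\psi_t(x')\ge\Psi_t-28\ell Qp_t\omega_t$.

Use $x'-q$ as a candidate for $\Psi_{t+1}$. Its excess consumption is $Ax'-C_t+(a_{I_t}-Aq)$, and each coordinate of the last term is centered with range $1$. By Jensen's inequality and Hoeffding's lemma, this noise raises the expected penalty by at most $N/(8\rho_t)$. We conclude that
$$\Psi_t-\mathbb E\big[r(I_t)+\Psi_{t+1}\mid\text{past}\big]\le28\ell Qp_t\omega_t+\frac{N^2}{8\sqrt{m_t}} .$$

**Summation.** The pairs $(j_t,n_t(j_t))$ are distinct across periods with $I_t=0$. Hence, for $k=1,2$,
$$\mathbb E\sum_tp_t\omega_t^k\le(N+1)\sum_{n\le T}w(n)^k .$$
This is $O(N\ell\sqrt{RT})$ for $k=1$ and $O(NR\ell^3)$ for $k=2$. Since $p_t\ge1/Q$, the expected number of inaccurate periods is at most
$$1+144\,\ell\,\mathbb E\sum_t\omega_t^2=O(N^2R^2\ell^4).$$
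Now telescope over the periods with $m_t\ge Q^2$. By (10), the initial potential is at least $F(Tc,T)-\ell\sqrt T$ and the final one is at most $Q^2$. This gives
$$\mathbb E[\mathrm{Reg}]=O\big(R^{3/2}N^2\ell^2\sqrt T+R^2N^3\ell^4\big).$$
Since $\mathrm{Reg}\le T$, the second term can be replaced by $\min\{T,R^2N^3\ell^4\}\le RN^{3/2}\ell^2\sqrt T$. ∎

## Appendix D. An Online Algorithm with $O(\log T)$ Regret

Here $\mathcal S$ is arbitrary. If $n_t(i)<16R\ell$, let $\mathcal V_t(i)=[1/R,R]$. Otherwise let $\mathcal V_t(i)$ be the part of this interval within distance $4R\sqrt{R\ell/n_t(i)}$ of $\hat v_t(i)$. In both cases its length is at most $\kappa\sqrt{\ell/n_t(i)}$. On the event $\mathcal E$ of Appendix C.2, it contains $v^*(i)$.

> **Algorithm 2: UCB Policy.** In period $t$, offer $\emptyset$ if some $\mathcal V_t(i)$ is empty. Otherwise:
> 1. Choose $v_t\in\prod_i\mathcal V_t(i)$ maximizing $F(C_t,m_t|v_t)$, with an optimal plan $y_t$ supported on at most $N+1$ assortments.
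> 2. Offer an $S_t$ maximizing $y_t(S)\,\omega_t(S)$, where $\omega_t(S)=\max_{i\in S\cup\{0\}}\sqrt{\ell/n_t(i)}$.

Since $y_t(S_t)>0$, all offered products are in stock.

To implement Step 1, maximize $r^\top x$ subject to the linear constraints
$$Ax\le C_t,\qquad z+\sum_ix(i)=m_t,\qquad x(i)\in\xi(i)\mathcal V_t(i),\qquad(z,\xi)\in\mathrm{cone}\{(1,\mathbf 1_S):S\in\mathcal S\}.$$
Write $(z,\xi)=\sum_S\alpha_S(1,\mathbf 1_S)$ with at most $N+1$ positive terms. Choose $v_t(i)\in\mathcal V_t(i)$ with $x(i)=v_t(i)\xi(i)$, and set $y_t(S)=\alpha_S/\varphi(0,S|v_t)$. Given a linear optimization oracle for $\mathcal S$, both the optimization and the decomposition take polynomial time [Grötschel et al., 1988].

*Proof of Theorem 4.3.* For $\pi=(\lambda,\mu)$, put $\delta_\pi(S)=\lambda^\top a(S|v^*)+\mu-r(S|v^*)$. Let $\Pi'$ be the vertex set of the dual polyhedron $\{\pi:\lambda\ge0,\ \delta_\pi(S)\ge0\ \forall S\in\mathcal S\}$. Let $\delta$ be the least positive value of $\delta_\pi(S)$ over $\Pi'\times\mathcal S$, or $1$ if there is none.

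Write $s_t=(C_t,m_t)$. By duality, $F(s_t)=\min_{\pi\in\Pi'}\pi\cdot s_t$. Define $\mathrm{gap}_t(\pi)=\pi\cdot s_t-F(s_t)$.

Fix $\epsilon\in(0,1)$, to be chosen from the model. Call period $t$ *rough* if $\omega_t(S_t)>\epsilon$. With probability at least $1-\kappa/T$, the event $\mathcal E$ holds together with the following two statements.

1. At most $\kappa_\epsilon\ell$ periods are rough, for a constant $\kappa_\epsilon$ depending on $\epsilon$ and the model. Indeed, a rough period either has $m_t<\ell/\epsilon^2$ or offers a product with $n_t(i)<\ell/\epsilon^2$. Each such offer increases that counter with probability at least $1/Q$, so Chernoff's bound applies.
2. For all $t<t'$ and $\pi,\pi'\in\Pi'$, Azuma's inequality gives
$$(\pi-\pi')\cdot(s_t-s_{t'})\le\sum_{\tau=t}^{t'-1}\big(\delta_\pi(S_\tau)-\delta_{\pi'}(S_\tau)\big)+\kappa\sqrt{\ell m_t}.\tag{11}$$

We work on this event. Revenue and consumption under $S$ are Lipschitz in $(v(i))_{i\in S}$, and $F(s_t|v_t)\ge F(s_t)$. Therefore
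$$y_t(S_t)\delta_\pi(S_t)\le\sum_Sy_t(S)\delta_\pi(S)\le\mathrm{gap}_t(\pi)+\kappa_1y_t(S_t)\omega_t(S_t),$$
where $\kappa_1$ depends only on the model. Step 2 also gives $y_t(S_t)\omega_t(S_t)\ge\sqrt{\ell m_t}/(N+1)$. Require $\epsilon\le\delta/(2\kappa_1)$. Then in every period that is not rough,
$$\delta_\pi(S_t)>0\quad\Longrightarrow\quad\mathrm{gap}_t(\pi)\ge\frac{\delta\sqrt{\ell m_t}}{2(N+1)\epsilon}.\tag{12}$$

Let $t_0$ be the period with $m_{t_0}=\lceil\kappa_\epsilon^2\ell\rceil$. We may assume $t_0>1$, since otherwise $T=O(\ell)$. Let $\pi\in\Pi'$ be optimal at $s_{t_0}$. We show by backward induction that $\delta_\pi(S_t)=0$ in every non-rough period $t<t_0$.

Suppose this holds strictly between $t$ and $t_0$. Apply (11) with $t'=t_0$ and with $\pi'$ optimal at $s_t$. We have $(\pi-\pi')\cdot s_{t_0}\le0$, and there are at most $\kappa_\epsilon\ell\le\sqrt{\ell m_t}$ rough periods. Thus
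$$\mathrm{gap}_t(\pi)\le\kappa_2\sqrt{\ell m_t},\tag{13}$$
with $\kappa_2$ independent of $\epsilon$. Require also $\epsilon<\delta/(2(N+1)\kappa_2)$. Then (12) completes the induction, and (13) holds at $t=1$.

Let $\mathcal H'$ be the set of $c$ at which two distinct vertices in $\Pi'$ give the same value $\pi\cdot(c,1)$. Put $\gamma=\min\{1,\mathrm{dist}(c,\mathcal H')\}>0$. Exactly one vertex $\pi^*$ is optimal at $s_1$, and every other vertex has gap at least $\gamma T/\kappa$. By (13), either $T\le\kappa\ell/\gamma^2$, in which case the theorem is trivial, or $\pi=\pi^*$.

Discarding the revenue from period $t_0$ onward gives
$$\mathbb E[\mathrm{Reg}]\le\mathbb E\Big[\sum_{t<t_0}\delta_{\pi^*}(S_t)+\pi^*\cdot s_{t_0}\Big].$$
On our event, only rough periods contribute to the sum, and $\pi^*\cdot s_{t_0}=F(s_{t_0})\le m_{t_0}$. The bracket is then at most $\kappa\ell$. Off the event it is at most $\kappa T$, which contributes a constant to the expectation. ∎
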